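# Online Routing with Time Windows and Polynomial Prices: Exact Ratios for Every Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demands with time windows arrive in $R$ rounds and must be routed irrevocably in a directed network. Arc prices are polynomials with nonnegative coefficients and degree at most $d$. Harks, Heinz, Pfetsch, and Vredeveld proved that the greedy algorithm SEQ is $(d+1)^{d+1}$-competitive for splittable demands. They left open, even for $d=1$, whether this bound can be improved in terms of the length of the input.

First, we determine the competitive ratio of SEQ exactly, for all $R$ and $d$, by a scalar recursion. It is at most $\big(R(d+1)/(R+d)\big)^{d+1}$. We also give an algorithm that knows $R$, is optimal among all randomized online algorithms, and has a strictly smaller ratio than SEQ whenever $R\ge2$.

Second, for splittable demands between at most $K$ terminal pairs, we obtain the ratio $40\cdot48^{d+1}K^d$ for any number of rounds. Exponential growth in $d$ is unavoidable even on two parallel arcs.

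Third, for unsplittable demands, we determine the ratio of the greedy algorithm and the optimal deterministic ratio for all $R$ and $d$.

## 1. Introduction

We study the reservation of bandwidth in a network whose prices rise with the load. Requests arrive in rounds, and each asks for a flow between two nodes during a time window. A reservation cannot be changed once it is made. The aim is to keep the total cost small compared with that of an optimal routing computed in hindsight.

This model is due to Harks, Heinz, Pfetsch, and Vredeveld [11]. Their main theorem concerns the algorithm SEQ, which routes each round as cheaply as possible. For polynomial prices with nonnegative coefficients and degree at most $d$, its competitive ratio is $(d+1)^{d+1}$. As a bound for all inputs at once, this constant cannot be lowered. It can, however, be far too pessimistic: with two rounds, the true ratio is below $2^d$. We replace the constant by the exact ratio for each number of rounds, and we show how to do better than SEQ.

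### 1.1. Related Work

The closest result is by Harks, Heinz, and Pfetsch [10], for affine prices, $n$ commodities arriving one at a time, and no time windows. They place the ratio of SEQ between $(2n-1)/n$ and $4n^2/(n+1)^2$. They also prove lower bounds of $4/3$ (splittable) and $2$ (unsplittable) for all deterministic algorithms. Whether their upper bound extends to the model of [11] is left open after Corollary 4.6 of that paper.

Most later results hold uniformly in the length of the input. Gupta, Krishnaswamy, and Pruhs [9] derive $(d+1)^{d+1}$ for power costs by duality. Borst and Kashaev [5] show that $4$ is optimal for fractional load balancing with squared loads.

For unsplittable demands, Li, Li, and Nagarajan [13] prove the bound $(2^{1/(d+1)}-1)^{-(d+1)}$ for the greedy algorithm with mixed exponents, improving the bound $O(1.77^d d^{d+1})$ of [11]. Caragiannis [6] had shown that this is the optimal deterministic ratio for load balancing with one exponent, and that randomization can help.

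Banerjee, Deo-Campo Vuong, and Kleinberg [3] prove that greedy water-filling is minimax optimal for fractional restricted assignment on identical machines, also for a fixed number of requests. We will see that this fails when prices of different degrees are mixed. For matching in a fixed number of batches, Feng and Niazadeh [8] obtain the optimal ratio from convex programs that depend on the stage. Our optimal algorithms follow that principle.

Kesselheim, Molinaro, Patton, and Singla [12] derive the existence of online load balancing algorithms from maximal inequalities for martingales. Cox [7] found the best constant in Doob's inequality for martingales of length $R$, which approaches its limit at rate $R^{-2/3}$. We expect our optimal splittable ratio to be a power of his constant, so we do not claim the number itself as new. Our proofs do not use this connection.

Weighting optimality conditions by multipliers is the primal-dual method used for congestion games by Bilò [4]. Our adversaries are weighted versions of the halving and random nesting constructions in [1, 2]; see also [3, 5].

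### 1.2. Our results

All results assume polynomial prices with nonnegative coefficients and degree at most $d$. For inputs with at most $R$ rounds, let $S(R,d)$ be the competitive ratio of SEQ. Let $S^*(R,d)$ be the best ratio of a possibly randomized algorithm that knows $R$.

First, we determine both numbers (Theorem 4.1). For $R\ge2$,
$$S^*(R,d)<S(R,d)\le\Big(\frac{R(d+1)}{R+d}\Big)^{d+1}<(d+1)^{d+1}.$$
For $d=1$ the closed form is $4R^2/(R+1)^2$, which answers the question of [11]. For fixed $d$, both exact ratios fall short of $(d+1)^{d+1}$ by $\Theta(R^{-2/3})$, and we find the leading constant. The optimal algorithm is SEQ with prices evaluated at suitably inflated loads.

Second, we treat splittable demands with any number of rounds but at most $K$ distinct source-sink pairs. A different algorithm has ratio at most $40\cdot48^{d+1}K^d$ (Theorem 4.9). This improves on $(d+1)^{d+1}$ when $d$ is large compared with $K$. The $(d+1)$-st root of the optimal ratio is $\Theta(\min\{R,K,d\})$.

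Third, for unsplittable demands we determine the ratio $U(R,d)$ of the greedy algorithm U-SEQ and the best ratio $U^*(R,d)$ of a deterministic algorithm that knows $R$ (Theorem 5.1). Both are strictly below the bound of [6, 13].

*Table 1: Exact ratios for affine prices. The row $R=2$ meets the lower bounds of [10].*

| $R$ | $S^*(R,1)$ | $S(R,1)$ | $U^*(R,1)$ | $U(R,1)$ |
|---|---|---|---|---|
| $2$ | $4/3$ | $3/2$ | $2$ | $2$ |
| $3$ | $25/16$ | $(5+2\sqrt7)/6$ | $(3+\sqrt5)/2$ | $2.839\ldots$ |
| $\to\infty$ | $4$ | $4$ | $3+2\sqrt2$ | $3+2\sqrt2$ |

## 2. Problem Description

Fix an integer $d\ge1$ and write $q=d+1$. Each arc $a$ of a directed network $(V,A)$ has a price function and a cost function
$$p_a(z)=\sum_{m=0}^d\gamma_{a,m}z^m,\qquad c_a(z)=\int_0^zp_a(y)\,dy,\qquad\gamma_{a,m}\ge0 .$$
Thus $c_a$ is convex, $c_a(0)=0$, and $c_a(\beta z)\le\beta^qc_a(z)$ for $\beta\ge1$. An arc with $p_a=0$ is *free*.

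Commodity $j$ has a source, a sink, a demand $w_j>0$, and a nonempty window $[\tau_j,T_j)$ during which it is *alive*. It must be assigned one flow of value $w_j$ for its whole window. Commodities are revealed in rounds with nondecreasing release times, as in [11, Remark 2.2]. Each round is routed before the next is seen. Shorter inputs are padded with empty rounds at the end.

Let $\boldsymbol f$ be the online routing and $\boldsymbol x$ any feasible routing. For an arc $a$ and a time $t$, which we omit from the notation, let $f_r$ and $x_r$ be the loads caused by round $r$. Put
$$F_0=0,\qquad F_r=f_1+\dots+f_r,\qquad X=x_1+\dots+x_R,\qquad\langle g\rangle=\sum_{a\in A}\int_0^\infty g\,dt.$$
The two costs are $C(\boldsymbol f)=\langle c_a(F_R)\rangle$ and $C(\boldsymbol x)=\langle c_a(X)\rangle$. An algorithm is *$\rho$-competitive* if its expected cost on every fixed input is at most $\rho$ times the optimal cost OPT.

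**Remark 2.1.** The lower bounds in Theorems 4.1 and 5.1 use one commodity per round, always with window $[0,1)$. Hence $S(n,d)$ and $U(n,d)$ are also the exact ratios on $n$ commodities of the algorithms SEQ² and U-SEQ² of [11], which route commodities one at a time.

Distinct release times make no difference to these bounds. The windows $[r\eta,1)$ lead to the same greedy choices and change each cost by a factor between $1-R\eta$ and $1$.

## 3. Online Algorithms

For $\theta\in[1,\infty)^R$, the algorithm SEQ$(\theta)$ routes round $r$ so as to minimize
$$\Big\langle\int_{F_{r-1}}^{F_r}p_a(\theta_rz)\,dz\Big\rangle .$$
This is a convex program, and SEQ is the case $\theta=(1,\dots,1)$. At a minimum the derivative in the direction of $\boldsymbol x$ is nonnegative, so
$$\big\langle p_a(\theta_rF_r)(x_r-f_r)\big\rangle\ge0.\tag{1}$$

### 3.1. Choice of the Scaling Factors

Fix $\kappa\ge1$; the target ratio is $\kappa^d$. We define two recursions, both starting from $u_0=0$. In step $r$, put
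$$\sigma_r=u_{r-1}+1/\kappa,\qquad g_r(\theta)=\theta^d(q-d\sigma_r\theta).$$
The function $g_r$ increases to its maximum $\sigma_r^{-d}$ at $1/\sigma_r$, and then decreases to $-\infty$.

The step *fails* if $\sigma_r>1$. Otherwise it *passes*, and $g_r=1$ has a unique solution $\hat\theta_r\ge1/\sigma_r$. This solution is continuous and decreasing in $\sigma_r$. The *plain recursion* sets $\theta_r=\hat\theta_r$, and the *capped recursion* sets $\theta_r=\min\{\hat\theta_r,\kappa\}$. Both continue with
$$y_r=\theta_ru_{r-1},\qquad u_r^{-d}=\theta_r^d(q-dy_r)=g_r(\theta_r)+d\theta_r^q/\kappa.\tag{2}$$

**Lemma 3.1.** *If step $r$ passes, then $\theta_r\ge1/\sigma_r\ge1$ and $g_r(\theta_r)\ge1$. Moreover, $y_r<1$ if $\kappa^d<q^q$, and $y_r\le1$ if $\kappa^d=q^q$.*

*Proof.* Since $\kappa\ge1/\sigma_r$, we have $\theta_r\in[1/\sigma_r,\hat\theta_r]$. This gives the first claim. Next, $y_1=0$. For $r\ge2$, the number $B=1/u_{r-1}$ exceeds $1/\sigma_r$ and satisfies
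$$g_r(B)=B^d(1-dB/\kappa)\le\kappa^d/q^q.$$
Thus $\hat\theta_r<B$ or $\hat\theta_r\le B$, respectively. □

## 4. Competitive Analysis

**Theorem 4.1.** *Let $R,d\ge1$ and let demands be splittable.*

1. *$S(R,d)=\kappa^d$, where $\kappa\ge1$ is the least number for which the capped recursion passes $R$ steps.*
2. *$S^*(R,d)=\kappa^d$, where $\kappa\ge1$ is the least number for which the plain recursion passes $R$ steps. With the resulting $\theta$, the algorithm SEQ$(\theta)$ attains this ratio.*
3. *$S(R,d)\le(Rq/(R+d))^q$, and $S^*(R,d)<S(R,d)$ if $R\ge2$.*
4. *For fixed $d$ and $R\to\infty$, both ratios have the form*
$$q^q\Big(1-(1+o(1))\,d\,(2\pi^2q)^{1/3}R^{-2/3}\Big).$$

For example, the capped recursion has $\theta_1=\kappa$ and $u_1=q^{-1/d}/\kappa$. Hence $S(2,d)=(1+q^{-1/d})^d$.

### 4.1. A General Upper Bound

Call $\theta\in[1,\infty)^R$ *$\kappa$-admissible* if the numbers defined by $u_0=0$ and (2) satisfy
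$$\theta_r^d(q-dy_r)\ge1+d\theta_r^q/\kappa\qquad(r=1,\dots,R).\tag{3}$$
By Lemma 3.1, a recursion that passes $R$ steps produces such a vector.

**Theorem 4.2.** *If $\theta$ is $\kappa$-admissible, then SEQ$(\theta)$ is $\kappa^d$-competitive on $R$ rounds. If in addition $\theta_r\le\kappa$ for all $r$, then so is SEQ.*

The proof needs two lemmas. Both use the arithmetic-geometric mean inequality in the form
$$(m+1)Y^mZ\le m\,uY^{m+1}+u^{-m}Z^{m+1}\qquad(Y,Z\ge0,\ u>0).\tag{4}$$

**Lemma 4.3.** *Let $m\ge1$ and $\theta\in[1,\infty)^R$. Suppose that, for all $k\le R$ and all $f_1,\dots,f_R\ge0$,*
$$B_k:=(m+1)\sum_{r\le k}(\theta_rF_r)^mf_r\ \ge\ \big(1+m\theta_k^{m+1}/\kappa\big)F_k^{m+1}.\tag{5}$$
*Then, for all $x_1,\dots,x_R\ge0$,*
$$F_R^{m+1}+(m+1)\sum_r(\theta_rF_r)^m(x_r-f_r)\le\kappa^mX^{m+1}.\tag{6}$$

*Proof.* Choose $k$ to maximize $\theta_kF_k$. By (4) with $u=1/\kappa$,
$$(m+1)\sum_r(\theta_rF_r)^mx_r\le m(\theta_kF_k)^{m+1}/\kappa+\kappa^mX^{m+1}.$$
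For $r>k$ we have $(m+1)(\theta_rF_r)^mf_r\ge F_r^{m+1}-F_{r-1}^{m+1}$. Together with (5), this gives $B_R\ge F_R^{m+1}+m(\theta_kF_k)^{m+1}/\kappa$. Subtracting yields (6). □

**Lemma 4.4.** *Let $\theta$ be $\kappa$-admissible and $1\le m\le d$.*

1. *Inequality (5) holds.*
2. *If all $\theta_r\le\kappa$, then (5) also holds with $\theta_r^{d/m}$ and $\kappa^{d/m}$ in place of $\theta_r$ and $\kappa$.*

*Proof.* For the first part, we show by induction that
$$B_k\ge\theta_k^m(m+1-my_k)F_k^{m+1}.\tag{7}$$
For $k=1$ this is an equality. Bernoulli's inequality gives $1+m(1-y_r)\ge(1+d(1-y_r))^{m/d}$. So (7) for $k-1$ implies $B_{k-1}\ge u_{k-1}^{-m}F_{k-1}^{m+1}$, and hence
$$B_k\ge u_{k-1}^{-m}F_{k-1}^{m+1}-(m+1)(\theta_kF_k)^mF_{k-1}+(m+1)\theta_k^mF_k^{m+1}.$$
Applying (4) with $u=u_{k-1}$ proves (7).

The coefficient in (7) is at least the one in (5) exactly when
$$\frac{1-\theta_k^{-m}}m\ge y_k+\frac{\theta_k}\kappa-1.$$
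For $m=d$ this is (3). The left side equals $\int_{1/\theta_k}^1z^{m-1}dz$, so the inequality persists for smaller $m$.

For the second part, put $\lambda_r=\theta_r^d$, $\rho=\kappa^d$, and $G_r=F_r^{m+1}$. By continuity we may assume $G_1>0$. For real $\nu\in(0,d]$ define
$$\Gamma(\nu)=\sum_{r\le k}\lambda_rG_r(\nu+1)\Big(1-\Big(\frac{G_{r-1}}{G_r}\Big)^{\frac1{\nu+1}}\Big)-G_k\Big(1+\lambda_k\,\nu\Big(\frac{\lambda_k}\rho\Big)^{\frac1\nu}\Big).$$
The claim is that $\Gamma(m)\ge0$. For each $z\ge0$, the function $\nu\mapsto\nu z^{1/\nu}$ is convex, so $\Gamma$ is concave. The first part, applied in degree $d$ to the loads $G_r^{1/q}$, gives $\Gamma(d)\ge0$. Since $1\le\lambda_r\le\rho$,
$$\Gamma(0+)=\sum_{r\le k}\lambda_r(G_r-G_{r-1})-G_k\ge0.$$
Concavity finishes the proof. □

*Proof of Theorem 4.2.* Inequality (6) holds for $1\le m\le d$ by the two lemmas, and it is an identity for $m=0$. Multiply it by $\gamma_{a,m}/(m+1)$ and sum over $m$:
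$$c_a(F_R)+\sum_rp_a(\theta_rF_r)(x_r-f_r)\le\kappa^dc_a(X).$$
Applying $\langle\cdot\rangle$ and (1) proves the first claim.

Now let all $\theta_r\le\kappa$. Lemma 4.3 and the second part of Lemma 4.4 give
$$F_R^{m+1}+(m+1)\sum_r\theta_r^dF_r^m(x_r-f_r)\le\kappa^dX^{m+1}$$
for $1\le m\le d$. This also holds for $m=0$, because $1\le\theta_r^d\le\kappa^d$. Summing as before, we obtain
$$C(\boldsymbol f)+\sum_r\theta_r^d\big\langle p_a(F_r)(x_r-f_r)\big\rangle\le\kappa^dC(\boldsymbol x).$$
For SEQ, every term of the sum is nonnegative by (1). □

### 4.2. A Bound in Closed Form

**Proposition 4.5.** *$S(R,d)\le\beta^q$, where $\beta=Rq/(R+d)<q$.*

*Proof.* Put $\kappa^d=\beta^q$ and
$$\theta_r^d=\beta\prod_{i=0}^{d-1}\frac{1+i/r}{1+i/R},\qquad v_r=\frac{1+d/r}{1+d/R}\in[1,\beta].$$
Since $\theta_{r+1}^d/\theta_r^d=(r/(r+1))^d(1+d/r)$, induction in (2) gives $y_r=1-1/r$ and $u_r^{-d}=\theta_r^d(1+d/r)$.

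Each factor of the product lies in $[1,v_r]$. Hence $1\le\beta\le\theta_r^d\le\beta v_r^d\le\kappa^d$, and $\theta_r/\kappa\le v_r/\beta$. It follows that
$$\theta_r^{-d}+d\theta_r/\kappa\le qv_r/\beta=1+d/r=q-dy_r.$$
This is (3), so Theorem 4.2 applies. □

### 4.3. Lower Bounds on the Competitive Ratio

We turn a failing recursion into a hard input. Suppose that $\rho=\kappa^d<q^q$ and that step $n\le R$ is the first to fail. Set $\theta_n=1/\sigma_n$ and $y_n=\theta_nu_{n-1}$. Then $y_n<1$ and $g_n(\theta_n)<1$.

Let $Z$ be the set of steps $r<n$ with $\theta_r<\hat\theta_r$. It is empty for the plain recursion. Define
$$F_n=1,\qquad F_{r-1}=y_rF_r,\qquad f_r=F_r-F_{r-1},\qquad\xi_r=\theta_r/\kappa.$$
By Lemma 3.1, $0=F_0<F_1<\dots<F_n$. Starting from $M_1=1$, put
$$\mu_r=\begin{cases}0&r\in Z,\\ M_r(1-y_r)/\xi_r&r\notin Z,\end{cases}\qquad M_{r+1}=M_r-\mu_r.$$
We have $y_r+\xi_r=\theta_r\sigma_r\ge1$, with equality for $r=n$. Hence $0\le\mu_r\le M_r$ and $M_r=\sum_{k=r}^n\mu_k$. Also $M_rf_r=\mu_r\xi_rF_r$ for $r\notin Z$. The intended online and offline costs are
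$$\mathcal A=\sum_k\mu_kF_k^q>0,\qquad\mathcal O=\sum_k\mu_k(\xi_kF_k)^q+q\sum_{r\in Z}F_r^dM_rf_r.$$

**Lemma 4.6.** *$\mathcal A\ge\rho\,\mathcal O$.*

*Proof.* Let $B_k=q\sum_{r\le k}\theta_r^dF_r^df_r$. We claim that $B_k=\theta_k^d(q-dy_k)F_k^q$. Indeed, by induction and (2), $B_{k-1}=\theta_k^dy_kF_k^q$, and the new term is $q\theta_k^d(1-y_k)F_k^q$.

For $k\notin Z$ we have $g_k(\theta_k)\le1$, and so $B_k\le(1+d\rho\xi_k^q)F_k^q$. For $r\in Z$ we have $\theta_r^d=\rho$. Exchanging the order of summation therefore gives
$$\mathcal A+d\rho\sum_k\mu_k(\xi_kF_k)^q\ge\sum_k\mu_kB_k=q\sum_r\theta_r^dF_r^dM_rf_r=q\rho\sum_k\mu_k(\xi_kF_k)^q+q\rho\sum_{r\in Z}F_r^dM_rf_r.$$
Since $q-d=1$, this is the claim. □

**Proposition 4.7.** *If $\kappa^d<q^q$ and the capped recursion fails within $R$ steps, then $S(R,d)\ge\kappa^d$.*

*Proof.* Discard the rounds with $M_r=0$. All commodities share a sink $v$, and the network has the following arcs.

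- For each $k$ with $\mu_k>0$, an arc $(v_k,v)$ has price $q(z/\mu_k)^d$.
- The source $s_r$ has free arcs to all nodes $v_k$ with $k\ge r$.
- For $r\in Z$, an arc $(s_r,v)$ has constant price $qF_r^d$.

Commodity $r$ starts at $s_r$ and has demand $M_rf_r$.

Suppose that each arc $(v_k,v)$ with $k\ge r$ carries $\mu_kF_{r-1}$ before round $r$. Raising these loads to $\mu_kF_r$ routes the whole demand and gives every available path the price $qF_r^d$. This routing is therefore optimal for the round. It is the only optimum, because the costs of the arcs $(v_k,v)$ are strictly convex. By induction, SEQ pays $\mathcal A$.

Offline, send commodity $r$ over $(s_r,v)$ if $r\in Z$, and through $v_r$ otherwise. This costs $\mathcal O$, and Lemma 4.6 applies. □

The next lemma handles arbitrary algorithms.

**Lemma 4.8.** *Let $1=M_1>\dots>M_{n+1}=0$ and $0=F_0<\dots<F_n$ be arbitrary. Put $\mu_k=M_k-M_{k+1}$ and $f_k=F_k-F_{k-1}$. On $n$ rounds with one commodity each, no randomized algorithm has a ratio below*
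$$\sum_k\mu_kF_k^q\Big/\sum_k\mu_k(M_kf_k/\mu_k)^q.$$

*Proof.* Take $N$ arcs $(v_i,v)$ with cost $z^q$. For each nonempty $W\subseteq\{1,\dots,N\}$, add a source $s_W$ with free arcs to the nodes $v_i$, $i\in W$. Let $N_r=\lceil NM_r\rceil$, and draw a uniformly random chain $W_1\supseteq\dots\supseteq W_{n+1}$ with $|W_r|=N_r$. Commodity $r$ sends $N_rf_r$ units from $s_{W_r}$ to $v$.

Spreading commodity $r$ evenly over $W_r\setminus W_{r+1}$ has the same cost for every chain. As $N\to\infty$, this cost is $(1+o(1))N$ times the denominator.

Condition on everything up to the routing of round $r$. For $k\ge r$, the set $W_k\setminus W_{k+1}$ is then a uniformly random subset of $W_r$ of size $N_k-N_{k+1}$. It receives $(N_k-N_{k+1})f_r$ units of commodity $r$ in expectation, so its expected average load at the end is $F_k$. By Jensen's inequality, the expected online cost is at least $\sum_k(N_k-N_{k+1})F_k^q$. Let $N\to\infty$. □

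*Proof of Theorem 4.1, parts 1–3.* If a recursion passes $R$ steps, the corresponding ratio is at most $\kappa^d$ by Theorem 4.2.

If it fails and $\kappa^d<q^q$, the ratio is at least $\kappa^d$. For the capped recursion this is Proposition 4.7. For the plain recursion, discard the rounds with $M_r=0$. Lemma 4.8 then gives the bound $\mathcal A/\mathcal O\ge\kappa^d$.

Both ratios lie in $[1,q^q)$ by Proposition 4.5. So a recursion passes whenever $\kappa^d$ lies strictly between its ratio and $q^q$. Each $\sigma_r$ is continuous in $\kappa$ on the set where the earlier steps pass. Hence the set of passing $\kappa$ is closed, which proves parts 1 and 2.

The first half of part 3 is Proposition 4.5. For the second half, let $R\ge2$ and $\kappa^d=S(R,d)$. Since step 2 passes, $\kappa>1$. Then $g_1(\kappa)=\kappa^d>1$, so $\hat\theta_1>\kappa$. Thus $u_1$ is strictly smaller in the plain recursion than in the capped one.

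This strict inequality propagates. A smaller $u_{r-1}$ gives a larger $\hat\theta_r$. Moreover, $\theta^d(q-d\theta u)$ is strictly decreasing in $u$ and increasing in $\theta\le1/u$, and this range contains $\theta_r$ by Lemma 3.1. So the plain recursion has $\sigma_r<1$ for all $r\le R$, and it still passes for a slightly smaller $\kappa$. □

### 4.4. Many Rounds

*Proof of Theorem 4.1, part 4.* Let $\kappa^d=(1-\varepsilon)q^q$. By the preceding proof, it suffices to show that the number of steps passed by either recursion is
$$(1+o(1))\,\pi d\sqrt{2dq}\;\varepsilon^{-3/2}\qquad(\varepsilon\downarrow0).\tag{8}$$
Write $b_r=u_r^{-d}$ and $\psi(y)=y^d(q-dy)$. For $r\ge2$, use the variables $b=b_{r-1}$ and $y=\theta u_{r-1}$. Then $g_r$ becomes
$$G(b,y)=b\,\psi(y)-d\,b^{q/d}y^q/\kappa,\qquad\text{and}\qquad b_r=b\,\psi(y_r).$$
The function $\delta(b)=1-G(b,1)$ is strictly convex, with minimum $\varepsilon$ at $b=(1-\varepsilon)q$.

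*Steps far from $q$.* The function $\psi$ increases strictly on $[0,1]$ to $\psi(1)=1$. By Lemma 3.1, the numbers $b_r$ are thus nonincreasing, and they stay in a fixed bounded subset of $[1,\infty)$. Since $G(b,y_r)\ge1$ and $G$ is uniformly Lipschitz in $y$, the gap $1-y_r$ is at least a constant times $\delta(b)$. So the number of steps outside any fixed neighborhood of $q$ is bounded, uniformly for small $\varepsilon\ge0$.

*Steps near $q$.* At $(b,y,\varepsilon)=(q,1,0)$ we have
$$G=1,\qquad\partial_yG=-dq,\qquad\psi'=0,\qquad\psi''=-dq,\qquad\delta''=1/(dq).$$
By the implicit function theorem, $G=1$ has a root with $1-y\sim\delta(b)/(dq)$ as $(b,\varepsilon)\to(q,0)$. This root lies on the decreasing branch, so the step passes and the root corresponds to $\hat\theta_r$. The cap is inactive, since $\hat\theta_r^d\le b<\kappa^d$. Therefore
$$b_{r-1}-b_r\sim\frac{\delta(b)^2}{2d},\qquad\delta(b)\sim\varepsilon+\frac{(b-(1-\varepsilon)q)^2}{2dq}.\tag{9}$$

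*Entry from above.* Let $\varepsilon=0$ and $u_{r-1}<q^{-1/d}$. Then $g_r(q^{1/d})>1$, so the step passes with $\theta_r>q^{1/d}$. By (2), $b_r>q$. Hence $b_r$ decreases to $q$ without reaching it. By continuity, for small $\varepsilon>0$ the sequence enters any given neighborhood of $q$ from above, at a distance from $q$ bounded away from zero. It then crosses the neighborhood according to (9).

Near $q$, one step changes $\delta$ by a factor $1+o(1)$. Letting first $\varepsilon$ and then the neighborhood shrink, we find that the number of steps is asymptotic to
$$\int_{-\infty}^\infty\frac{2d}{(\varepsilon+z^2/(2dq))^2}\,\mathrm dz=\pi d\sqrt{2dq}\;\varepsilon^{-3/2}.$$
This proves (8). □

### 4.5. Few Terminal Pairs

We now allow any number of rounds. The algorithm LEVEL treats each source-sink pair separately and ignores the flow of all other pairs. It combines the standard doubling technique with a test made shortly after each release time.

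Fix a pair. If it has a path of free arcs, LEVEL uses that path. Otherwise write $c(\boldsymbol z)=\sum_ac_a(z_a)$, and let $\varphi(w)$ be the least cost $c(\boldsymbol z)$ of a flow of value $w$ for this pair. The function $\varphi$ is continuous, convex, strictly increasing, and unbounded, with $\varphi(0)=0$. For $i\in\mathbb Z$, define $D_i$ by $\varphi(D_i)=2^{qi}$, and let $\boldsymbol z_i$ be a cheapest flow of value $D_i$.

Put $\varepsilon=4^{-q-1}$. The *checkpoint* of commodity $j$ is $\tau_j'=\tau_j+\varepsilon(T_j-\tau_j)$. Commodities are processed one at a time in order of release. Commodity $j$ receives the least *level* $i$ for which $w_j$, plus the demand of the earlier level-$i$ commodities alive at $\tau_j'$, is at most $D_i$. It is routed as $(w_j/D_i)\boldsymbol z_i$.

**Theorem 4.9.** *For splittable demands with at most $K$ distinct source-sink pairs, LEVEL is $40\cdot48^qK^d$-competitive.*

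We first consider a single pair. Let $L_i(t)$ be the demand of level $i$ alive at time $t$, and let $L=\sum_iL_i$ and $E_i=\{t:L_i(t)>0\}$. We write $|\cdot|$ for Lebesgue measure.

**Lemma 4.10.** *$\sum_i2^{qi}|E_i|\le8^{q+1}\,\mathrm{OPT}$.*

*Proof.* A commodity $j$ of level $i$ was refused by level $i-1$, so $L>D_{i-1}$ throughout $[\tau_j,\tau_j']$. Consider a component $[t,t+\ell]$ of the union of these intervals over all commodities of level $i$. The corresponding windows lie in $[t,t+\ell/\varepsilon]$. Hence $|E_i|\le|\{L>D_{i-1}\}|/\varepsilon$.

At each time, the sum of $2^{qi}$ over all $i$ with $D_{i-1}<L(t)$ is at most $2^{q+1}\varphi(L(t))$. Since $\int\varphi(L(t))\,dt\le\mathrm{OPT}$, the claim follows. □

**Lemma 4.11.** *For every integer $r\ge1$, we have $|\{L_i>(r+1)D_i\}|\le4\cdot2^{-(q+1)r}|E_i|$.*

*Proof.* Fix $t$, and consider only commodities of level $i$ that are alive at $t$. The assignment rule has the following consequence. If $j$ is the last processed member of a set of such commodities, then the members expiring after $\tau_j'$ have total demand at most $D_i$.

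In particular, for each $\ell>0$, the commodities with remaining time in $(\varepsilon\ell,\ell]$ have total demand at most $D_i$. Indeed, the last of them satisfies $\tau_j'\le t+\varepsilon(T_j-t)\le t+\varepsilon\ell$.

Put $\eta=\varepsilon^{r/2}$. Call $j$ *central* at $t$ if both $t-\tau_j$ and $T_j-t$ exceed $\eta(T_j-\tau_j)$. If there are central commodities, let $j$ be the last one processed and put $\ell=T_j-\tau_j$. Every central $j'$ satisfies
$$T_{j'}-t>\eta(t-\tau_{j'})\ge\eta(t-\tau_j)>\varepsilon^r\ell.$$
Those with remaining time above $\varepsilon\ell$ expire after $\tau_j'$, so their demand is at most $D_i$. The remaining times of the others lie in $r-1$ ranges of the form $(\varepsilon\ell',\ell']$. Thus the central demand is at most $rD_i$.

A commodity fails to be central during at most a fraction $2\eta$ of its window. Consequently,
$$\int(L_i-rD_i)^+dt\le2\varepsilon^{r/2}\int L_i\,dt.$$
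Since $2\sqrt\varepsilon\le1/2$, the case $r=1$ gives $\int L_i\,dt\le2D_i|E_i|$. Markov's inequality completes the proof. □

*Proof of Theorem 4.9.* Consider one pair and a time $t$ with $L(t)>0$. Put
$$n_i=\lceil L_i(t)/D_i\rceil,\qquad H(t)=\max\{i+(n_i-2)^+:n_i\ge1\},\qquad\Sigma=\sum_in_i2^i.$$
If $n_i\ge1$, then $i\le H$ and $n_i\le H-i+2$. So $\Sigma\le2^H\sum_{l\ge0}(l+2)2^{-l}=6\cdot2^H$. By convexity, the cost at time $t$ is at most
$$c\Big(\sum_in_i\boldsymbol z_i\Big)\le\sum_i\frac{n_i2^i}\Sigma\,c(\Sigma2^{-i}\boldsymbol z_i)\le\Sigma^q\le6^q2^{qH(t)}.$$
If $(n_i-2)^+=r\ge1$, then $L_i(t)>(r+1)D_i$. The two lemmas therefore give
$$\int_{\{L>0\}}2^{qH(t)}dt\le\sum_i2^{qi}|E_i|\Big(1+4\sum_{r\ge1}2^{-r}\Big)\le40\cdot8^q\,\mathrm{OPT}.$$
This proves the case $K=1$.

For $K$ pairs, convexity shows that the combined cost is at most $K^d$ times the sum of the separate costs. The separate optima sum to at most OPT, because each $c_a$ is superadditive. □

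Without time windows, SEQ is optimal on parallel arcs [10]. With time windows, every algorithm loses an exponential factor.

**Proposition 4.12.** *With two parallel arcs and two rounds, no randomized algorithm for splittable demands has a ratio below $2^{q/2}/(4q)$.*

*Proof.* Replacing random flows by their expectations does not increase the cost, so we may assume that the algorithm is deterministic. Arc 1 has constant price $\gamma=2^{q/2}$, and arc 2 has cost $z^q$.

Release a unit demand with window $[0,1)$. If at least $1/q$ of it uses arc 1, stop; the ratio is at least $\gamma/q$. Otherwise release a unit demand with window $[0,\gamma)$. Sending the first demand over arc 1 and the second over arc 2 costs $2\gamma$.

If at least $1/q$ of the second demand uses arc 1, the algorithm pays at least $\gamma^2/q$. If not, it pays at least $2^q(1-1/q)^q\ge\gamma^2/4$ on arc 2. In both cases the ratio is at least $\gamma/(4q)$. □

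**Corollary 4.13.** *For splittable demands, at most $R$ rounds, and at most $K$ pairs, the $q$-th root of the optimal competitive ratio is $\Theta(\min\{R,K,d\})$, with absolute constants.*

*Proof.* For the upper bound, use Proposition 4.5, where $\beta\le\min\{R,q\}$, or Theorem 4.9. For the lower bound, apply Lemma 4.8 with $n=\min\{R,K,q\}$, and with $M_r=2^{1-r}$ and $F_r=r$ for $r\le n$. The numerator is at least $(n/2)^q$, and the denominator is at most $2^q$. □

## 5. Unsplittable Routings

Now each commodity must use a single path, both online and offline. The algorithm U-SEQ minimizes the cost of each round under this restriction. For $\rho\ge1$ define
$$h(\lambda)=\begin{cases}(\lambda^{-1/d}-\rho^{-1/d})^{-d}&0<\lambda<\rho,\\ \infty&\lambda\ge\rho.\end{cases}$$
Put $\alpha_1=\alpha_1^*=1$ and $\alpha_2=\alpha_2^*=h(1)$. For $n\ge2$, put
$$\alpha_{n+1}=1+h(\alpha_n)-\alpha_n,\qquad\alpha_{n+1}^*=\tfrac12\big(1+h(\alpha_n^*)\big).$$
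A sequence that reaches $\infty$ stays there.

**Theorem 5.1.** *Let $R,d\ge1$ and $\rho\ge1$. Then $U(R,d)\le\rho$ if and only if $\alpha_R\le\rho$. Likewise, the optimal deterministic ratio satisfies $U^*(R,d)\le\rho$ if and only if $\alpha_R^*\le\rho$.*

The case $R=1$ is trivial, so assume $R\ge2$.

**Lemma 5.2.** *For $0<\lambda<\rho$ and $F,X\ge0$,*
$$\lambda c_a(F+X)\le h(\lambda)c_a(F)+\rho c_a(X).\tag{10}$$
*For all $\lambda>0$,*
$$h(\lambda)=\sup_{z>0}\big(\lambda(1+z)^q-\rho z^q\big).\tag{11}$$
*The function $h(\lambda)-\lambda$ and both sequences are nondecreasing.*

*Proof.* Put $\beta=1-(\lambda/\rho)^{1/d}$. Convexity gives $c_a(F+X)\le\beta^{-d}c_a(F)+(1-\beta)^{-d}c_a(X)$, which is (10). Equality holds for the cost $z^q$ when $F/\beta=X/(1-\beta)$. This proves (11) for $\lambda<\rho$. For $\lambda\ge\rho$, both sides of (11) are infinite.

By (11), $h(\lambda)-\lambda$ is nonnegative and nondecreasing. Hence both recursions apply nondecreasing maps, and $\alpha_2\ge\alpha_1$. If $\alpha_2^*$ is finite, then $h(\alpha_2^*)-\alpha_2^*\ge h(1)-1$, which gives $\alpha_3^*\ge\alpha_2^*$. Induction completes the proof. □

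### 5.1. Upper Bounds

Suppose that $\alpha_R\le\rho$ or $\alpha_R^*\le\rho$. Put $\lambda_r=\alpha_{R+1-r}$ or $\lambda_r=\alpha_{R+1-r}^*$, respectively, and let $\lambda_0=\lambda_1$. Then $\rho\ge\lambda_1\ge\dots\ge\lambda_R=1$. Writing $c=c_a$, define the charges
$$\pi_r(F,w)=\lambda_r\big(c(F+w)-c(F)\big)$$
in the first case, and
$$\pi_r(F,w)=\max\big\{\lambda_rc(F+w)-\lambda_{r-1}c(F),\ c(F+w)-c(F)\big\}\tag{12}$$
in the second.

In round $r$, the algorithm chooses an unsplittable routing that minimizes $\langle\pi_r(F_{r-1},f_r)\rangle$. In the first case this is U-SEQ. In either case, a round with one commodity requires only a shortest path computation.

*Proof of Theorem 5.1, sufficiency.* Fix an arc and a time. Each $\pi_r(F,\cdot)$ is convex and vanishes at $0$. So, for $X>0$, we have $\pi_r(F_{r-1},x_r)\le(x_r/X)\,\pi_r(F_{r-1},X)$. Hence there is a $k$ with
$$\sum_r\pi_r(F_{r-1},x_r)\le\pi_k(F_{k-1},X),$$
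and this is also true for $X=0$.

In both cases $\pi_r$ is at least each of the two expressions in (12). Use the first for $r<k$ and the second for $r\ge k$. The sums telescope to
$$\sum_r\pi_r(F_{r-1},f_r)\ge c(F_R)+(\lambda_{k-1}-1)c(F_{k-1}).$$

We claim that
$$\pi_k(F_{k-1},X)\le(\lambda_{k-1}-1)c(F_{k-1})+\rho c(X).$$
For $k=1$ this holds because $F_0=0$ and $\lambda_1\le\rho$. For $k\ge2$ it follows from (10). In the first case we use $h(\lambda_k)-\lambda_k=\lambda_{k-1}-1$. In the second we use $h(\lambda_k)\le2\lambda_{k-1}-1$ and $h(1)\le\lambda_{k-1}$.

The three displayed inequalities give
$$c(F_R)+\sum_r\big(\pi_r(F_{r-1},x_r)-\pi_r(F_{r-1},f_r)\big)\le\rho c(X).$$
After applying $\langle\cdot\rangle$, each term of the sum is nonnegative by the choice of the algorithm. □

### 5.2. Lower Bounds

*Proof of Theorem 5.1, necessity.* Suppose first that $\alpha_R>\rho$. Take arcs $e_0,\dots,e_R$ with distinct tails and a common sink, where $e_r$ has cost $\gamma_rz^q$. Commodity $r$ has demand $w_r$, and its source has free arcs to the tails of $e_{r-1}$ and $e_r$.

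Let $\gamma_0=\gamma_1=w_1=P_1=1$. Given $z_2,\dots,z_R>0$, define
$$w_r=z_rw_{r-1},\qquad P_r=P_{r-1}\big((1+z_r)^q-1\big),\qquad\gamma_r=P_r/w_r^q.$$
If every earlier commodity $k$ uses $e_k$, then both choices for commodity $r$ cost $P_r$. Multiplying each $\gamma_r$ by $(1-\eta)^r$ makes $e_r$ strictly cheaper. As $\eta\downarrow0$, the cost of U-SEQ thus tends to $\mathcal A=\sum_rP_r$. The cost of sending each commodity $r$ over $e_{r-1}$ tends to $\mathcal O=1+\sum_{r\ge2}P_{r-1}z_r^q$.

Take the supremum of $\mathcal A-\rho\mathcal O$ over $z_R,\dots,z_2$, in this order. By (11), eliminating $z_r$ turns a term $\alpha_nP_r$ into $\alpha_{n+1}P_{r-1}$. The supremum is therefore $\alpha_R-\rho>0$, so $U(R,d)>\rho$.

Now suppose that $\alpha_R^*>\rho$. Take a directed path containing $N=2^{R-1}$ arcs of cost $z^q/N$, with consecutive ones separated by a free arc. For each dyadic block of these $N$ arcs, add a source and a sink. The source has free arcs to the starts of the two halves, and the sink has free arcs from their ends. Every path between them then traverses a whole half. For a block of one arc, connect the source and the sink to the ends of that arc.

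Start with the block of all $N$ arcs. In round $r$, request a demand $w_r$ for the current block, where $w_1=1$. If $r<R$, the next block is a half used by the algorithm, and the offline routing uses the other half. With $F_r=w_1+\dots+w_r$, the online cost is at least $\mathcal A$ and the offline cost is $\mathcal O$, where
$$\mathcal A=\sum_{r<R}2^{-r}F_{r-1}^q+2^{1-R}F_R^q,\qquad\mathcal O=\sum_{r<R}2^{-r}w_r^q+2^{1-R}w_R^q.$$

Take the supremum of $\mathcal A-\rho\mathcal O$ over $w_R,\dots,w_2$. By (11), eliminating $w_R$ leaves the term $2^{1-R}\alpha_2^*F_{R-1}^q$. For $r<R$, eliminating $w_r$ turns $2^{-r}\alpha_n^*F_r^q$ into $2^{1-r}\alpha_{n+1}^*F_{r-1}^q$. The supremum is $(\alpha_R^*-\rho)/2>0$. The demands do not depend on the algorithm, so $U^*(R,d)>\rho$. □

**Corollary 5.3.** *For every $R$, we have $U^*(R,d)\le U(R,d)<(2^{1/q}-1)^{-q}$. Both ratios tend to this bound as $R\to\infty$.*

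*Proof.* Put $z=2^{1/q}-1$. By (11), $h(\lambda)\ge2\lambda-\rho z^q$, with equality at $\bar\lambda=\rho(z/(1+z))^d<\rho$.

If $\rho<z^{-q}$, then $\alpha_{n+1}^*\ge\alpha_n^*+(1-\rho z^q)/2$ for $n\ge2$. So $\alpha_R^*>\rho$ for large $R$.

If $\rho=z^{-q}$, then $\bar\lambda=1/(2-2^{d/q})>1$ is a fixed point of the nondecreasing map $\lambda\mapsto1+h(\lambda)-\lambda$. Hence $\alpha_R\le\bar\lambda<\rho$. By continuity, $\alpha_R\le\rho$ remains true for a slightly smaller $\rho$. □

## 6. Conclusions and Open Questions

For polynomial prices with nonnegative coefficients, we have determined the ratios of SEQ and U-SEQ for every number of rounds, together with the optimal splittable ratio and the optimal deterministic unsplittable ratio. The previously known constants are their limits. Time windows affect none of these four values, since the matching lower bounds use a common window. On parallel arcs, by contrast, they raise the optimal splittable ratio from $1$ to $2^{\Theta(d)}$.

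Three questions remain open. The exponential base for a single pair lies between $\sqrt2$ and $48$, and we have not tried to optimize either number. Our optimal algorithms need to know $R$, and we do not know how closely one algorithm can follow $S^*(R,d)$ for all $R$ at once. Finally, Theorem 5.1 does not cover randomized unsplittable routing.

## References

[1] B. Awerbuch, Y. Azar, E. Grove, M.-Y. Kao, P. Krishnan, and J. Vitter, *Load balancing in the $L_p$ norm*, in Proc. FOCS, 1995, pp. 383–391.

[2] Y. Azar, J. Naor, and R. Rom, *The competitiveness of on-line assignments*, J. Algorithms, 18 (1995), pp. 221–237.

[3] S. Banerjee, R. N. Deo-Campo Vuong, and R. Kleinberg, *Water-filling is universally minimax optimal*, arXiv:2603.26893, 2026. See also arXiv:2612.04735.

[4] V. Bilò, *A unifying tool for bounding the quality of non-cooperative solutions in weighted congestion games*, arXiv:1110.5439, 2011.

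[5] S. Borst and D. Kashaev, *Improved online load balancing in the two-norm*, arXiv:2511.03345, 2025.

[6] I. Caragiannis, *Better bounds for online load balancing on unrelated machines*, in Proc. SODA, 2008, pp. 972–981.

[7] D. C. Cox, *Some sharp martingale inequalities related to Doob's inequality*, in Inequalities in Statistics and Probability, IMS Lecture Notes Monogr. Ser. 5, 1984, pp. 78–83.

[8] Y. Feng and R. Niazadeh, *Batching and optimal multi-stage bipartite allocations*, in Proc. ITCS, 2021.

[9] A. Gupta, R. Krishnaswamy, and K. Pruhs, *Online primal-dual for non-linear optimization with applications to speed scaling*, in Proc. WAOA, 2012, pp. 173–186.

[10] T. Harks, S. Heinz, and M. E. Pfetsch, *Competitive online multicommodity routing*, Theory Comput. Syst., 45 (2009), pp. 533–554.

[11] T. Harks, S. Heinz, M. E. Pfetsch, and T. Vredeveld, *Online multicommodity routing with time windows*, ZIB-Report 07-22, Zuse Institute Berlin, 2007.

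[12] T. Kesselheim, M. Molinaro, K. Patton, and S. Singla, *Online algorithms via minimax and posterior matching*, arXiv:2608.01616, 2026.

[13] K. Li, Y. Li, and V. Nagarajan, *Tight analysis for online generalized network design with power functions*, arXiv:2611.30912, 2026.
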